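# Short Proofs of Two Optimality Theorems for m-Step Preconditioners and the SOR-Additive Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real symmetric positive definite system $Ax=b$, Hadjidimos and Yeyios determined two optimal relaxation parameters. The first minimizes the condition number obtained with an extrapolated $m$-step preconditioner, when $m$ is even, the splitting matrix is symmetric positive definite and the extrapolated iteration converges. The second minimizes the convergence factor of the SOR-additive method for a 2-cyclic matrix, in the worst case over the interval spanned by the Jacobi eigenvalues. We give short, self-contained proofs of both theorems. The first follows from one identity and the triangle inequality, without cases. The second follows by completing a square and testing two points. An example shows that the second parameter need not minimize the spectral radius of an individual iteration matrix, although it does so when the Jacobi spectral radius is at most $1/\sqrt6$.

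*Key words and phrases:* m-step preconditioners, extrapolation, condition number, SOR-additive method.

*AMS (MOS) Subject Classifications:* 65F10.

## 1 Introduction

Consider the linear system

$$Ax=b, \tag{1.1}$$

with $A\in\mathbb R^{n,n}$ positive definite, a term which here includes symmetry. Let $A=M-N$, with $M$ positive definite, and put $G=M^{-1}N$. Replacing $M$ by $M/\omega$, $\omega>0$, gives the extrapolated iteration matrix

$$\hat G=(1-\omega)I+\omega G=I-\omega M^{-1}A. \tag{1.2}$$

When $\rho(\hat G)<1$, where $\rho(\cdot)$ is the spectral radius, the associated $m$-step preconditioner $\hat M_m$ is defined by

$$\hat M_m^{-1}=\omega\,(I+\hat G+\dots+\hat G^{m-1})M^{-1}. \tag{1.3}$$

Preconditioners of this type were studied in [3] and [1]. In [2] Adams and Ong considered additive versions, in particular the SOR-additive method, which averages a forward and a backward SOR step. For recent work on the choice of weights in additive preconditioners, see [6].

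The report [4] of Hadjidimos and Yeyios has two main optimality results. Its Thm 3.3, which includes its Thm 3.2, gives the $\omega$ that minimizes the condition number of $\hat M_m^{-1}A$ for every even $m$. The proof there starts from a monotonicity lemma and cuts the range of $\omega$ into as many as $2n+1$ subintervals. It examines four types of subinterval for a spectrum with $\lambda_1=-\lambda_n$, and then reduces the general spectrum to that one.

Its Thm 4.1 corrects a formula of [2]. It gives the best SOR-additive parameter for 2-cyclic $A$, when the eigenvalues of the Jacobi matrix $J$ are allowed to range over $[-\rho(J),\rho(J)]$. The proof finds the upper envelope of three functions of $\omega$ in each of three ranges of $\rho(J)$. We know of no simpler proof of either result. Our comparisons refer to [4], since we have not been able to consult the later journal article [5].

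In Section 2 we prove the first result, including the strict monotonicity of the condition number on both sides of the optimum. The point is to write the condition number in terms of three lengths, all of which change unfavorably as $\omega$ leaves its optimal value. In Section 3 we prove the second result by exhibiting two values of the Jacobi eigenvalue that exclude all other parameters. No result of [4] is used. The convergence theorems of [4] and its results for $m=1,3$ are separate matters and are not treated.

Some ingredients are known. The expression of the condition number through the eigenvalues of $\hat G$ of least and greatest modulus appears in [4], where it is credited to [1]. The midpoint description of the greatest modulus is the classical analysis of Richardson's method (see, e.g., [7]). Formula (3.3) below is due to [2] and is rederived here. Certifying a minimax solution by two extreme values of opposite sign is Chebyshev's alternation idea.

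## 2 m-Step Preconditioners

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $G$. The numbers $\nu_i=1-\lambda_i$, $i=1(1)n$, are the eigenvalues of $M^{-1}A$, which is similar to the positive definite matrix $M^{-1/2}AM^{-1/2}$. Hence $\nu_1\ge\dots\ge\nu_n>0$, and $\rho(\hat G)<1$ iff $0<\omega<2/\nu_1$. From (1.2) and (1.3) we have $\hat M_m^{-1}A=I-\hat G^m$. The condition number of this matrix, that is, the ratio of its extreme eigenvalues, is therefore

$$k_m(\omega)=\frac{\max_i\,[1-(1-\omega\nu_i)^m]}{\min_i\,[1-(1-\omega\nu_i)^m]},\qquad 0<\omega<\frac2{\nu_1}. \tag{2.1}$$

If $\lambda_1=\lambda_n$, then $k_m\equiv1$ and there is nothing to optimize.

**Theorem 2.1** (cf. [4], Thm 3.3)

Let $A$ and $M$ be positive definite, let $\lambda_1<\lambda_n$, and let $m\ge2$ be even. Put

$$\omega_{opt}=\frac{2}{2-\lambda_1-\lambda_n}. \tag{2.2}$$

Then $k_m$ strictly decreases on $(0,\omega_{opt}]$ and strictly increases on $[\omega_{opt},\frac2{1-\lambda_1})$. In particular, $\omega_{opt}$ is its only minimizer.

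**Proof**

Put $c=1/\omega$ and $c^*=1/\omega_{opt}=\frac12(\nu_1+\nu_n)$. The distances from $c$ to the nearest and to the farthest $\nu_i$ are

$$d=\min_i|c-\nu_i|,\qquad R=\max_i|c-\nu_i|=\tfrac12(\nu_1-\nu_n)+|c-c^*|. \tag{2.3}$$

We have $0<R<c$, since $\nu_1>\nu_n$ and $\rho(\hat G)=R/c<1$. As $m$ is even, (2.1) reads $k_m=(c^m-d^m)/(c^m-R^m)$, so that

$$k_m-1=\frac{R^m-d^m}{c^m-R^m}=\frac{\displaystyle\int_0^{R-d}(1-x/R)^{m-1}\,dx}{\displaystyle\int_0^{c-R}(1+x/R)^{m-1}\,dx}. \tag{2.4}$$

(Each integral is the corresponding difference of powers divided by $mR^{m-1}$.)

Now move $c$ a distance $\delta>0$ farther from $c^*$, without crossing $c^*$ or leaving the admissible range. By (2.3), $R$ grows by exactly $\delta$. By the triangle inequality, $d$ and $c$ grow by at most $\delta$. Thus

$$R\ \text{increases},\qquad R-d\ \text{does not decrease},\qquad c-R\ \text{does not increase}.$$

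In the numerator of (2.4), neither the nonnegative integrand nor the interval of integration gets smaller. In the denominator, the positive integrand gets strictly smaller for $x>0$, and the interval does not get larger. Finally, the new numerator is positive, because $\nu_1$ and $\nu_n$ are at different distances from any $c\ne c^*$, whence $d<R$. Therefore $k_m$ strictly increases under the move. □

Taking $\lambda_1=-\lambda_n$ in (2.2) gives Thm 3.2 of [4].

**Corollary 2.1**

If, under the assumptions of Thm 2.1, $\lambda_1=-\lambda_n$, then $\omega_{opt}=1$.

**Remark**

The corollary covers the point or block Jacobi splitting of a positive definite, 2-cyclic consistently ordered matrix with $G\neq0$, since the spectrum of $G$ is then symmetric about the origin. This is Cor 3.1 of [4].

## 3 Optimum SOR-Additive Iterative Method

Let the positive definite matrix in (1.1) be

$$A=\begin{bmatrix}D_1&-X\\-X^T&D_2\end{bmatrix}=D-L-L^T, \tag{3.1}$$

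with $D_1,D_2$ diagonal, $D=\operatorname{diag}(D_1,D_2)$ and $L$ strictly lower triangular. Put $J=I-D^{-1}A$ and $r=\rho(J)$. As in Section 2, the eigenvalues of $J$ are real and less than 1. Conjugation by $\operatorname{diag}(I,-I)$ takes $J$ to $-J$. Hence $r<1$, and the spectrum $\sigma(J)$ contains both $r$ and $-r$.

For $0<\omega<2$, the SOR-additive method has the iteration matrix

$$H(\omega)=I-\tfrac12(P^{-1}+P^{-T})A,\qquad P=\tfrac1\omega(D-\omega L). \tag{3.2}$$

Since $(D^{-1}L)^2=0$, we have $P^{-1}=\omega(I+\omega D^{-1}L)D^{-1}$, and likewise for $P^{-T}$ with $L^T$ in place of $L$. So $H(\omega)=I-\omega(I+\frac\omega2J)(I-J)$, and its eigenvalues are

$$\lambda(\omega,\mu)=1-\omega\left(1+\frac{\omega\mu}2\right)(1-\mu),\qquad \mu\in\sigma(J). \tag{3.3}$$

If $r=0$, the best parameter is clearly $\omega=1$. For $r>0$, the problem solved in Thm 4.1 of [4], as posed in (4.10) there, is to minimize $\max_{|\mu|\le r}|\lambda(\omega,\mu)|$ over $0<\omega<2$.

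**Theorem 3.1** (cf. [4], Thm 4.1)

Let $A$ be positive definite and of the form (3.1), with $r=\rho(J)>0$. Then $\max_{|\mu|\le r}|\lambda(\omega,\mu)|$ has exactly one minimizer in $0<\omega<2$, namely

$$\omega_{opt}=\begin{cases}\dfrac{2}{1+\sqrt{1-2r^2}}, & \text{if } 0<r\le\frac1{\sqrt6},\\[3mm] \dfrac{6}{3-2r+2\sqrt{3-2r^2}}, & \text{if } \frac1{\sqrt6}\le r<1.\end{cases} \tag{3.4}$$

**Proof**

Write $\omega=2/(1+2s)$, so that $0<\omega<2$ corresponds to $s>0$. Completing the square in (3.3) gives

$$\lambda(\omega,\mu)=\frac{\omega^2}{2}\left[(\mu+s)^2+s^2-\frac12\right].$$

On $[-r,r]$ this is largest at $\mu=r$ and smallest at $\mu=-t$, where $t=\min\{s,r\}$. These two values are opposite iff

$$h(s):=2s^2+(s+r)^2+(s-t)^2=1. \tag{3.5}$$

The function $h$ increases continuously and strictly from $h(0)=r^2<1$ to infinity, so (3.5) has exactly one positive root. Fix $s$ to be this root, and let $t$ and $\omega_0$ be the corresponding values of $t$ and $\omega$. Then

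$$\gamma:=\max_{|\mu|\le r}|\lambda(\omega_0,\mu)|=\lambda(\omega_0,r)=-\lambda(\omega_0,-t).$$

Since $s\geq t$ and $r\ge t$, (3.5) gives $6t^2\le1$, so $t<\frac12$. Hence $\partial\lambda/\partial\omega=-(1-\mu)(1+\omega\mu)$ is negative throughout $0<\omega<2$, both for $\mu=r$ and for $\mu=-t$. Consequently

$$\lambda(\omega,r)>\gamma\ \text{ if }\ \omega<\omega_0,\qquad \lambda(\omega,-t)<-\gamma\ \text{ if }\ \omega>\omega_0, \tag{3.6}$$

and $\omega_0$ is the only minimizer.

It remains to solve (3.5). Since $h(r)=6r^2$, we have $s\ge r$ if $r\le1/\sqrt6$. The equation is then $4s^2+2r^2=1$, so $2s=\sqrt{1-2r^2}$. If $r\ge1/\sqrt6$, we have $s\le r$. The equation is then $3s^2+2rs+r^2=1$, so $3s=\sqrt{3-2r^2}-r$. Substituting in $\omega_0=2/(1+2s)$ gives (3.4). □

When $r\le1/\sqrt6$ we have $t=r$, so both test points in (3.6) are eigenvalues of $J$. This yields the following.

**Corollary 3.1**

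If, under the assumptions of Thm 3.1, $r\le1/\sqrt6$, then $\omega_{opt}$ is also the only minimizer of $\rho(H(\omega))$ in $(0,2)$.

**Remarks**

(i) Rationalizing the two expressions in (3.4) puts them in the form used in [4]:

$$\frac{1-\sqrt{1-2r^2}}{r^2},\qquad \frac{r-\frac32+\sqrt{3-2r^2}}{\frac14+r-r^2}.$$

In (4.9) of [4] the last denominator is printed with $+r^2$. This is a misprint, as (4.7) and (4.17) there have the correct sign.

(ii) For $r>1/\sqrt6$, the maximum over $[-r,r]$ cannot in general be replaced by $\rho(H(\omega))$, either here or in [4]. Take

$$A=\begin{bmatrix}1&-\frac12\\-\frac12&1\end{bmatrix},\qquad \sigma(J)=\left\{\tfrac12,-\tfrac12\right\}.$$

Then $\omega_{opt}=\sqrt{10}-2$ and $\rho(H(\omega_{opt}))=\frac14=\frac{72}{288}$, whereas $H(\frac76)$ has the eigenvalues $\frac{71}{288}$ and $-\frac{69}{288}$. By (3.6), $\omega_{opt}$ does minimize $\rho(H(\omega))$ whenever $-t\in\sigma(J)$.
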